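\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Primal and Dual Mirror Descent Compose\\ but Do Not Interpolate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror descent and dual-space preconditioning converge linearly under two independent assumptions, one primal and one dual. We ask whether a single problem may mix them. For a sum of any number of terms, each conditioned in either sense relative to its own mirror function, we give a multirate method that evaluates the gradient of term $i$ at most $\lceil\kappa_i\ln(1/\varepsilon)\rceil$ times. This is the usual count for that term alone, and no compatibility between the mirror functions is needed. Two lower bounds mark the limits of mixing. If only the gradient of the sum is available, two perfectly conditioned terms can be as hard as an unstructured smooth problem. Moreover, the two assumptions are the endpoints of a one-parameter family, and no interior member admits a rate that is uniform over mirror functions, even when the condition number is arbitrarily close to one.
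\end{abstract}

\section{Introduction}

A mirror function $\phi$ can precondition a gradient method in two ways. It can predict the curvature of the objective from the current point, or from the current gradient. The first suits Poisson likelihoods and optimal design, while the second was developed for $p$-norm regression and exponential penalties. An objective may contain parts of both kinds, and then neither theory applies to it as a whole.

\paragraph{Primal and dual preconditioning.}
Mirror descent (MD) and dual mirror descent (DMD) are
\[
\nabla\phi(x_{k+1})=\nabla\phi(x_k)-\tfrac1L\nabla f(x_k),
\qquad
x_{k+1}=x_k-\tfrac1L\nabla\phi^*(\nabla f(x_k)).
\]
MD contracts at rate $1-\mu/L$ under the relative smoothness and convexity assumption (A1) \cite{BBT,LFN}. DMD does so under its dual counterpart (A1$^*$) \cite{MPTD,LP}. Both rates hold for every mirror function, but the proofs track different quantities. MD reduces a Bregman distance to the solution, and DMD reduces the function gap.

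\paragraph{Using both at once.}
Xu and Chen \cite{XC} couple a primal and a dual mirror step, using an energy that is the sum of these two quantities. They take convexity from (A1) and smoothness from (A1$^*$), both for the whole objective, and obtain acceleration under a compatibility condition. They also point out that (A1) and (A1$^*$) are independent. This suggests a different use of their energy:
\begin{quote}
\emph{Can one part of a problem be conditioned in the primal sense and another in the dual sense, with no compatibility condition? Is there anything between the two?}
\end{quote}
We know of no earlier answer. The framework of \cite{LAF} contains MD and DMD as special cases, but its rates need a cross-convexity hypothesis that must be checked for each new cost. One can also run MD inside the anisotropic proximal gradient method of \cite{LP}, or conversely. This multiplies the two iteration counts and requires control of the inner errors.

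\paragraph{Sums with separate oracles.}
Gradient sliding \cite{Lan,LO} gives two terms separate gradient counts when their smoothness is measured in a norm. The recursive extension to many terms in \cite{KB} has constants that grow geometrically with the number of terms. These methods nest loops within one common geometry.

\paragraph{Main idea.}
Each term publishes a convex surrogate and refreshes it on its own time grid. A coordinator minimizes the sum of the current surrogates. The minimizers are averaged in the primal space, which is what a dual-conditioned term needs, and in each mirror space, which is what a primal-conditioned term needs. Every term then satisfies its own energy inequality, and the couplings cancel by optimality of the coordinator's point.

\paragraph{Contributions.}
We prove three groups of results.

\noindent\textbf{1. Errors add.}
For arbitrary gradient budgets $N_1,\dots,N_m$, the error is bounded by a sum of the standard single-term bounds (Theorem~\ref{thm:main}). No extra constant depends on $m$ or on the mirror functions. Terms that are smooth in a norm keep their accelerated rates.

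\noindent\textbf{2. Adaptivity and coupled variables.}
Unknown smoothness constants cost a factor of two in the gradient counts, and backtracking never discards a gradient (Theorem~\ref{thm:adaptive}). A nonadditive function that is primal-conditioned in one block and dual-conditioned in another is minimized at rate $1-1/\max\{\kappa_1,\kappa_2\}$ (Theorem~\ref{thm:block}).

\noindent\textbf{3. Limits of mixing.}
If two terms share one oracle, a problem solvable with one gradient of each can require $\Theta(\sqrt K\ln(1/\varepsilon))$ queries, where $K$ is the Euclidean condition number of $\phi$ (Theorem~\ref{thm:sum}). For the conditions strictly between (A1) and (A1$^*$), no bound in terms of $\kappa$ and $\varepsilon$ exists (Theorem~\ref{thm:between}). Both lower bounds hold for randomized methods that know $\phi$ completely.

\paragraph{Limitations.}
We count gradients and assume that the surrogate problem is solved exactly. Dual-conditioned terms need $\mu>0$. Lower bounds are known for some single-term rates \cite{NY,DTAB,AO}, but we do not prove a joint lower bound for separate oracles. The mirror functions in Theorem~\ref{thm:between} are high-dimensional and badly conditioned, so the theorem does not exclude bounds that grow slowly with $K$. We report no experiments.

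\section{Preliminaries}

\paragraph{Bregman divergence.}
All spaces are finite-dimensional, and all mirror functions are Legendre \cite{Rock}. Write $D_\phi(w,y)=\phi(w)-\phi(y)-\dual{\nabla\phi(y),w-y}$. We use two standard facts. The quantity $D_\phi(w,y)=D_{\phi^*}(\nabla\phi(y),\nabla\phi(w))$ is convex in $\nabla\phi(y)$. The difference $D_\phi(w,y)-D_\phi(w,y')$ is affine in $w$.

\paragraph{Three types of terms.}
Let $f$ be convex and differentiable on $\Omega=\operatorname{int}\operatorname{dom}\phi$. Let $0\le\mu\le L$ with $L>0$, and put $\kappa=L/\mu$.

\smallskip\noindent\textbf{Type P, Assumption (A1).} $\mu D_\phi\le D_f\le LD_\phi$ on $\Omega\times\Omega$.

\smallskip\noindent\textbf{Type D, Assumption (A1$^*$).} Here $\mu>0$, and $f,\phi$ are finite Legendre functions. The domains of $f^*$ and $\phi^*$ have the same interior, and $\mu D_{f^*}\le D_{\phi^*}\le LD_{f^*}$ there.

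\smallskip\noindent\textbf{Type S.} $f-\mu\phi$ is convex, and in some norm $f$ is $L$-smooth and $\phi$ is $1$-strongly convex.

\smallskip
Assumption (A1$^*$) gives the anisotropic models of \cite{LTP,LP}. We include the short derivation. Put
\[
\Psi_g(d)=D_\phi\bigl(\nabla\phi^*(g)+d,\nabla\phi^*(g)\bigr).
\]

\begin{lemma}[Dual models]\label{lem:dual}
If $f$ is of type D and $g=\nabla f(x)$, then for all $d$,
\[
\tfrac1\mu\Psi_g(\mu d)\le D_f(x+d,x)\le\tfrac1L\Psi_g(Ld).
\]
\end{lemma}

\begin{proof}
The conjugates of $h\mapsto D_{f^*}(g+h,g)$ and $h\mapsto D_{\phi^*}(g+h,g)$ are $d\mapsto D_f(x+d,x)$ and $\Psi_g$. By closedness, the inequalities in (A1$^*$) extend to all $h$. Conjugation reverses them, and the conjugate of $\Psi_g^*/s$ is $\Psi_g(s\,\cdot)/s$.
\end{proof}

\section{Multirate Primal--Dual Mirror Descent}

Consider
\begin{equation}\label{eq:problem}
\min_x\ F(x)=\sum_{i=1}^m f_i(A_ix)+r(x).
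\end{equation}
The linear maps $A_i$ and the closed convex function $r$ are known. Each $f_i$ is of type P, D or S, with its own $(\phi_i,\mu_i,L_i)$ and its own oracle. Let $X=\{x\in\operatorname{dom}r: A_ix\in\Omega_i\text{ for all }i\}$, and fix $x_0\in X$.

\paragraph{Continuous-time dynamics.}
A clock $t$ runs over $[t_0,1]$, where $0\le t_0<1$. At time $t$, term $i$ holds a convex surrogate $M_{i,t}$, and
\begin{equation}\label{eq:flow}
p(t)\in\arg\min_p\ \sum_iM_{i,t}(A_ip)+r(p),
\qquad
t\,x(t)=t_0x_0+\int_{t_0}^tp(s)\dd s,
\end{equation}
with $x(t_0)=x_0$. In the time variable $\ln t$, the second equation is $x'=p-x$. The surrogates are piecewise constant in $t$, so \eqref{eq:flow} is integrated exactly.

As usual, we assume that each surrogate problem has a minimizer in $X$. This holds if all $\phi_i$ are finite and supercoercive and $\bigcap_i\ker A_i=\{0\}$. If $A_i=I$ and $r$ and all $\phi_i$ are separable, the surrogate problem splits into scalar problems.

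\paragraph{Discretization.}
Each term divides $[t_0,1]$ into its own cells and evaluates one gradient per cell. The grids need not be nested. Fix a term, drop its index, and consider a cell $[t,t^+]$. Put
\[
a=t^+-t,\quad\theta=a/t^+,\quad\xi=Ax(t),\quad\xi^+=Ax(t^+),\quad q(s)=Ap(s).
\]
The term stores a center $y$ and a credit $c\ge0$, initially $Ax_0$ and $c^0$. Its surrogate on the cell is
\[
M_s=\ell+\rho(s)D_\phi(\cdot,y).
\]
Here $\ell\le f$ is a lower model such that $\ell-\nu\phi$ is convex. We use the two models
\begin{align*}
\ell^{\rm P}_z(q)&=f(z)+\dual{\nabla f(z),q-z}+\mu D_\phi(q,z),\\
\ell^{\rm D}_z(q)&=f(z)+\dual{\nabla f(z),q-z}+\tfrac1\mu\Psi_{\nabla f(z)}(\mu(q-z))
\end{align*}
and the following parameters. For type D we take $c^0=0$.
\begin{center}
\begin{tabular}{cllll}
\toprule
Type & $\ell$ & $\nu$ & $\rho$ & The cell is admissible if\\
\midrule
P & $\ell^{\rm P}_y$ & $\mu$ & $L-\mu$ & $(L-\mu)a\le c$\\
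D & $\ell^{\rm D}_\xi$ & $0$ & $0$ & $\theta\le\mu/L$\\
S & $\ell^{\rm P}_z$ with $z=(1-\theta)\xi+\theta y$ & $\mu$ & $L\theta$ & $La^2\le c\,t^+$\\
\bottomrule
\end{tabular}
\end{center}
Integrals without limits are over the cell. On an admissible cell, $\int\rho\le c$. At the end of the cell the term sets
\begin{equation}\label{eq:center}
c^+=c+\nu a,\qquad
c^+\nabla\phi(y^+)=\Bigl(c-\int\rho\Bigr)\nabla\phi(y)+\int(\nu+\rho)\nabla\phi(q).
\end{equation}
Thus $\nabla\phi(y^+)$ is a convex combination of mirror images. If $c^+=0$, we keep $y^+=y$.

\begin{algorithm}[t]
\caption{Multirate primal--dual mirror descent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $t_0$, credits $c_i^0$, and one admissible grid per term
\STATE Set $t=t_0$, $x=x_0$, and build the first surrogate of every term
\WHILE{$t<1$}
\STATE $p\gets\arg\min_p\sum_iM_i(A_ip)+r(p)$
\STATE $t'\gets$ the next point of any grid; \quad $x\gets(tx+(t'-t)p)/t'$; \quad $t\gets t'$
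\STATE Each term whose cell ends at $t<1$ applies \eqref{eq:center} and builds its next surrogate
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The method is Algorithm~\ref{alg}. Following the perturbation accounting of \cite{XC}, define the \emph{budget} of a cell by
\begin{equation}\label{eq:budget}
b=t^+f(\xi^+)-t\,f(\xi)-\int M_s(q(s))\dd s.
\end{equation}

\begin{lemma}[Energy inequality for one term]\label{lem:energy}
Let $\rho\ge0$ be piecewise constant with $\int\rho\le c$. For all $w\in\Omega$,
\begin{multline*}
t^+\bigl(f(\xi^+)-f(w)\bigr)+c^+D_\phi(w,y^+)\\
\le t\bigl(f(\xi)-f(w)\bigr)+cD_\phi(w,y)+b+\int\dual{\nabla M_s(q),q-w}\dd s.
\end{multline*}
\end{lemma}

\begin{proof}
The function $M_s-(\nu+\rho)\phi$ is convex, and $M_s(w)\le f(w)+\rho D_\phi(w,y)$. Hence
\[
M_s(q)+(\nu+\rho)D_\phi(w,q)\le f(w)+\rho D_\phi(w,y)+\dual{\nabla M_s(q),q-w}.
\]
Jensen's inequality in the mirror variable gives
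\[
c^+D_\phi(w,y^+)\le\Bigl(c-\int\rho\Bigr)D_\phi(w,y)+\int(\nu+\rho)D_\phi(w,q).
\]
Integrate the first inequality, add the second, and use \eqref{eq:budget}.
\end{proof}

\begin{lemma}[Nonpositive budget]\label{lem:budget}
On an admissible cell, $b\le0$ for every path $q(\cdot)$.
\end{lemma}

\begin{proof}
We have $\xi^+=(1-\theta)\xi+\theta\bar q$, where $\bar q=a^{-1}\int q$. The surrogate $M$ is convex and does not change on the cell, so $aM(\bar q)\le\int M(q)$. It therefore suffices to show
\begin{equation}\label{eq:upper}
f\bigl((1-\theta)\xi+\theta\bar q\bigr)\le(1-\theta)f(\xi)+\theta M(\bar q).
\end{equation}
For type P, this follows from convexity and $f\le M$.

For type D, put $d=\bar q-\xi$ and $g=\nabla f(\xi)$. Since $\Psi_g$ is convex, $\Psi_g(0)=0$ and $L\theta\le\mu$, Lemma~\ref{lem:dual} gives
\[
D_f(\xi+\theta d,\xi)\le\tfrac1L\Psi_g(L\theta d)\le\tfrac\theta\mu\Psi_g(\mu d).
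\]
This is \eqref{eq:upper}.

For type S, we have $\xi^+-z=\theta(\bar q-y)$, so $D_f(\xi^+,z)\le L\theta^2D_\phi(\bar q,y)$. The tangent plane of $f$ at $z$ is at most $f(\xi)$ at $\xi$ and at most $\ell(\bar q)$ at $\bar q$. Together these give \eqref{eq:upper}.
\end{proof}

For type S, inequality \eqref{eq:upper} is the usual step of accelerated methods \cite{AT,Tseng}. For type D, it is the mechanism behind \cite{LP} and iterative refinement \cite{AKPS}. The point of the two lemmas is that $q$ may move arbitrarily within a cell. A term therefore needs no information about the other terms or their clocks.

\begin{theorem}[Errors add]\label{thm:main}
For admissible grids and every $w\in X$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
F(x(1))-F(w)\le t_0\bigl(F(x_0)-F(w)\bigr)+\sum_ic_i^0D_{\phi_i}(A_iw,A_ix_0).
\end{equation}
The following choices are possible.
\begin{enumerate}
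\item[(a)] Let $N_1,\dots,N_m\ge1$ be arbitrary, and put $\pi_i=(1-\mu_i/L_i)^{N_i}$. Then \eqref{eq:main} holds with at most $N_i$ evaluations of $\nabla f_i$ and
\[
t_0=\max_{i\text{ of type D}}\pi_i,\qquad
c_i^0=\begin{cases}
\mu_i\pi_i/(1-\pi_i),&\text{type P},\\[2pt]
L_i\min\bigl\{4(N_i+1)^{-2},\,(1+\sqrt{\mu_i/L_i})^{1-N_i}\bigr\},&\text{type S}.
\end{cases}
\]
An empty maximum is $0$, and the first formula means $L_i/N_i$ when $\mu_i=0$.
\item[(b)] Let all $\mu_i>0$, let $x^\star\in X$ minimize $F$, and let $\varepsilon\in(0,1)$. Then $F(x(1))-F(x^\star)\le\varepsilon E_0$, where
\[
E_0=F(x_0)-F(x^\star)+\sum_{i\text{ of type P or S}}\mu_iD_{\phi_i}(A_ix^\star,A_ix_0).
\]
The number of evaluations of $\nabla f_i$ is at most $\lceil\kappa_i\ln(1/\varepsilon)\rceil$ for types P and D, and $\lceil(1+\sqrt{\kappa_i})\ln(1/\varepsilon)\rceil$ for type S.
\end{enumerate}
The number of surrogate problems is at most the total number of gradients.
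\end{theorem}

\begin{proof}
Optimality of $p=p(s)$ gives
\begin{equation}\label{eq:opt}
r(p)-r(w)+\sum_i\dual{\nabla M_{i,s}(A_ip),A_ip-A_iw}\le0.
\end{equation}
Sum Lemma~\ref{lem:energy} over all cells of all terms, using $b\le0$. Add Jensen's inequality
\[
r(x(1))-r(w)\le t_0\bigl(r(x_0)-r(w)\bigr)+\int_{t_0}^1\bigl(r(p)-r(w)\bigr)\dd s.
\]
The total integrand is nonpositive by \eqref{eq:opt}, which proves \eqref{eq:main}.

For (a) and (b), take every cell as long as admissibility permits and cut the last one at $1$. Shortening a cell preserves admissibility. A term of type P or D with $L=\mu$ needs only one cell, so assume $L>\mu$ for these types.

(a) For type D, each full cell multiplies $t$ by $(1-\mu/L)^{-1}$. For type P, each full cell has length $c/(L-\mu)$ and multiplies $c$ by $(1-\mu/L)^{-1}$. The first $N$ lengths therefore sum to $c^0(\pi^{-1}-1)/\mu=1$, or to $Nc^0/L=1$ if $\mu=0$.

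For type S, put $\sigma=t-t_0$. Then $La^2\ge(c^0+\mu\sigma)\sigma^+$ on a full cell. The first cell ends at $\sigma\ge c^0/L$, and afterwards
\[
\sqrt{\sigma^+}-\sqrt\sigma\ge\frac{a}{2\sqrt{\sigma^+}}\ge\frac12\sqrt{c^0/L},
\qquad
\sigma^+\ge\bigl(1+\sqrt{\mu/L}\bigr)\sigma.
\]
With the stated $c^0$, $N$ full cells would reach $\sigma\ge1$.

(b) Take $t_0=\varepsilon$, and $c^0=\varepsilon\mu$ for types P and S. Their credit at a grid point $t$ is then $\mu t$. A full cell multiplies $t$ by $(1-1/\kappa)^{-1}\ge e^{1/\kappa}$ for types P and D. For type S the factor is at least $1+\kappa^{-1/2}\ge e^{1/(1+\sqrt\kappa)}$.
\end{proof}

For a single term, part (a) gives the bound of \cite{LFN} for type P, the rate of \cite{LP} for type D, and the usual accelerated bounds for type S.

\begin{remark}[Monotone couplings]
Replace $\partial r$ by a monotone operator $B$, so that $0\in\sum_iA_i^\top\nabla M_i(A_ip)+B(p)$. For any $\beta\in B(w)$, inequality \eqref{eq:opt} holds with $r=\dual{\beta,\cdot}$, and hence so does \eqref{eq:main}. This gives the same gap bounds for variational inequalities and bilinear saddle problems.
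\end{remark}

\section{Adaptivity and Coupled Variables}

\paragraph{Backtracking without lost gradients.}
Take the setting of Theorem~\ref{thm:main}(b), but suppose that $L_i$ is unknown for types P and D. Each such term keeps an estimate $\hat\kappa_i$, initially $1$. A type P term uses $\rho=(\hat\kappa_i-1)\mu_i$. A cell opened at time $t$ has the deadline $t/(1-1/\hat\kappa_i)$, computed with the current estimate and infinite if $\hat\kappa_i=1$. The cell is closed as soon as the clock is at or past its deadline. Terms of type S keep their fixed grids.

A trial step solves the surrogate problem and advances to the earliest deadline, grid point, or $1$. It is accepted if every term of type P or D has a nonpositive budget \eqref{eq:budget}, accumulated from the opening of its cell to the trial time. Otherwise the clock stays where it was, and each violating term doubles $\hat\kappa_i$. The test uses only function values.

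\begin{theorem}[Adaptive version]\label{thm:adaptive}
This method returns $x(1)$ with $F(x(1))-F(x^\star)\le\varepsilon E_0$. It evaluates $\nabla f_i$ at most $\lceil2\kappa_i\ln(1/\varepsilon)\rceil$ times for types P and D. It rejects at most $\sum_i\lceil\log_2\kappa_i\rceil$ trial steps in total.
\end{theorem}

\begin{proof}
A term with $\hat\kappa\ge\kappa$ never violates the test. For type D, the cell ending at the trial time is admissible, so Lemma~\ref{lem:budget} applies. For type P, the budget was nonpositive before the step. By convexity it changes by at most $\int(f(q)-M_s(q))\le0$, with the integral taken over the step.

Hence $\hat\kappa\le2\kappa$, and the bound on rejections follows. Every cell but the last multiplies $t$ by at least $e^{1/(2\kappa)}$, which gives the gradient count.

Consider a type P cell opened at $t$, and let $\hat\kappa$ be the estimate during its last accepted step. That step respected the deadline, so $\int\rho\le(\hat\kappa-1)\mu a\le\mu t=c$. Lemma~\ref{lem:energy} therefore applies to every cell with $b\le0$, and the proof of \eqref{eq:main} is unchanged.
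\end{proof}

\paragraph{Primal in one block, dual in the other.}
The mixture need not be a sum. Let $f(u,v)$, $\phi_1(u)$ and $\phi_2(v)$ be finite, supercoercive and $C^2$, with positive definite Hessians. Let $\mu_1,\mu_2>0$. At every $x=(u,v)$, put $H_1=\nabla^2\phi_1(u)$ and $H_2=\nabla^2\phi_2^*(\nabla_vf(x))^{-1}$, and assume
\begin{equation}\label{eq:block}
\diag(\mu_1H_1,\mu_2H_2)\preceq\nabla^2f(x)\preceq\diag(L_1H_1,L_2H_2).
\end{equation}
This is (A1) if $v$ is absent and (A1$^*$) if $u$ is absent. Let $F=f+r$ have a minimizer $x^\star$, where the closed convex function $r$ may couple the blocks. Let $\Psi_k$ be $\Psi_g$ for the mirror function $\phi_2$ and $g=\nabla_vf(x_k)$. Starting in $\operatorname{dom}r$, define $x_{k+1}=\arg\min(U_k+r)$, where
\[
U_k(x)=f(x_k)+\dual{\nabla f(x_k),x-x_k}+L_1D_{\phi_1}(u,u_k)+\tfrac1{L_2}\Psi_k\bigl(L_2(v-v_k)\bigr).
\]
For $r=0$, this is an MD step in $u$ and a simultaneous DMD step in $v$.

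\begin{theorem}[Block mixing]\label{thm:block}
Under \eqref{eq:block}, the energy $E_k=F(x_k)-F(x^\star)+(L_1/\kappa_2)D_{\phi_1}(u^\star,u_k)$ satisfies
\[
E_{k+1}\le\Bigl(1-\frac1{\max\{\kappa_1,\kappa_2\}}\Bigr)E_k.
\]
\end{theorem}

\begin{proof}
Let $J(u,\chi)=\min_v\{f(u,v)-\dual{\chi,v}\}$. As a quadratic form in $(h,e)$, its Hessian is $\min_d\{\nabla^2f[(h,d)]-2\dual{e,d}\}$. This is monotone in $\nabla^2f$. By \eqref{eq:block}, both $J-\mu_1\phi_1+\phi_2^*/\mu_2$ and $L_1\phi_1-\phi_2^*/L_2-J$ are therefore convex. With $\chi_k=\nabla_vf(x_k)$, we have
\[
D_f(x,x_k)=\max_\chi\bigl\{D_J\bigl((u,\chi),(u_k,\chi_k)\bigr)+\dual{\chi-\chi_k,v-v_k}\bigr\}.
\]
Inserting the two resulting bounds on $D_J$ gives $f\le U_k$ and
\begin{equation}\label{eq:blocklower}
D_f(x,x_k)\ge\mu_1D_{\phi_1}(u,u_k)+\tfrac1{\mu_2}\Psi_k\bigl(\mu_2(v-v_k)\bigr).
\end{equation}

Put $\theta=1/\kappa_2$ and $x_\theta=(1-\theta)x_k+\theta x^\star$. Since $U_k+r-L_1\phi_1$ is convex,
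\[
F(x_{k+1})\le(U_k+r)(x_\theta)-L_1D_{\phi_1}(u_\theta,u_{k+1}).
\]
By \eqref{eq:blocklower} at $x^\star$ and convexity of $r$,
\[
(U_k+r)(x_\theta)\le(1-\theta)F(x_k)+\theta F(x^\star)-\theta\mu_1D_{\phi_1}(u^\star,u_k)+L_1D_{\phi_1}(u_\theta,u_k).
\]
The function $D_{\phi_1}(\cdot,u_k)-D_{\phi_1}(\cdot,u_{k+1})$ is affine and nonpositive at $u_k$. Its value at $u_\theta$ is thus at most $\theta$ times its value at $u^\star$. Hence
\[
E_{k+1}\le(1-\theta)\bigl(F(x_k)-F(x^\star)\bigr)+\theta(L_1-\mu_1)D_{\phi_1}(u^\star,u_k).\qedhere
\]
\end{proof}

\section{Limits of Mixing}

In this section a method may be randomized, knows $\phi$ completely, and may query any point. A query returns an exact value and gradient.

\paragraph{Separate oracles are necessary.}
Terms of type P can be merged, since their sum satisfies (A1) for a weighted sum of their mirror functions. This fails once a term of type D is present.

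\begin{theorem}[One oracle for two terms]\label{thm:sum}
There is an absolute constant $c>0$ with the following property. For $K\ge100$ and $0<\varepsilon\le K^{-2}$, there are a function $\phi$ with $I\preceq\nabla^2\phi\preceq KI$ and a finite family of sums $F=f_1+f_2$ such that:
\begin{enumerate}
\item[(i)] $f_1$ satisfies {\rm(A1)} and $f_2$ satisfies {\rm(A1$^*$)}, both relative to $\phi$ with $\mu=L=1$;
\item[(ii)] any method making at most $c\sqrt K\ln(1/\varepsilon)$ queries to $F$ has, on some member of the family and with probability at least $1/2$, an output with $F(\hat x)-\min F>\varepsilon\,(F(0)-\min F)$.
\end{enumerate}
\end{theorem}

The bound is tight, because Nesterov's method \cite{Nes} attains it without using $\phi$. With separate oracles, Theorem~\ref{thm:main}(a) finds the exact minimizer from one gradient of each term. The proof is in Appendix~\ref{app:sum}.

\paragraph{Between the primal and the dual space.}
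Let $f$ and $\phi$ be $C^2$ and strongly convex, with bounded Hessians. Both assumptions compare $\nabla^2f(x)$ with $\nabla^2\phi(x')$. In (A1) the points $x$ and $x'$ coincide, and in (A1$^*$) the gradients coincide. This suggests a family indexed by $\lambda\in[0,\infty]$.

\smallskip\noindent\textbf{Assumption (A1$_\lambda$).} Whenever $x+\lambda\nabla f(x)=x'+\lambda\nabla\phi(x')$,
\[
\mu\nabla^2\phi(x')\preceq\nabla^2f(x)\preceq L\nabla^2\phi(x').
\]
The case $\lambda=0$ is (A1). The case $\lambda=\infty$, read as $\nabla f(x)=\nabla\phi(x')$, is (A1$^*$). For quadratic $\phi$ all members coincide. Put
\[
E_0=f(0)-f(x^\star)+\mu D_\phi(x^\star,0).
\]
At either endpoint, $\lceil\kappa\ln(1/\varepsilon)\rceil$ gradients give error at most $\varepsilon E_0$ for every $\phi$. No other member of the family has a guarantee of this kind.

\begin{theorem}[No uniform rate in between]\label{thm:between}
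Let $0<\lambda<\infty$, $\kappa>1$ and $T\in\mathbb N$. There are a mirror function $\phi$ and a finite family of functions $f$ that satisfy {\rm(A1$_\lambda$)} with common constants $L/\mu\le\kappa$, for which the following holds. Any method making $T$ queries has, on some member of the family and with probability at least $1/2$, an output with
\[
f(\hat x)-f(x^\star)\ge E_0/16.
\]
\end{theorem}

At $\lambda=0$, a method chooses the point at which curvature is compared. At $\lambda=\infty$, it knows the comparison point of the solution in advance. In between it has neither advantage. The proof, in Appendix~\ref{app:between}, moves each comparison point slightly, into a region where $\phi$ is curved enough to conceal the descent direction.

\appendix

\section{Proof of Theorem~\ref{thm:sum}}\label{app:sum}

Assumption (A1) is invariant under affine perturbations, and (A1$^*$) under translations. We store many hard instances at distant places in one mirror function. A translation selects one of them, and an affine term conceals the translation. The instances are Nesterov's chain \cite{Nes}, with a flat zone as in \cite{WS}.

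\paragraph{\em Step 1: The chains.}
Put $\Lambda=K/10$ and $N=\lfloor\sqrt\Lambda\ln(1/\varepsilon)/8\rfloor$, so that $N-1\ge c\sqrt K\ln(1/\varepsilon)$. Let $\psi$ be smooth, with $\psi=0$ on $[-3\delta,3\delta]$, $0\le\psi''\le1$, and $\psi''=1$ outside $[-4\delta,4\delta]$. For $x\in\R^{N\times b}$ and $\alpha\in\{1,\dots,b\}^N$, put $\xi_0=1$, $\xi_j=x_{j,\alpha_j}$, and
\[
h_\alpha(x)=\Lambda\sum_{j=0}^{N-1}\psi(\xi_j-\xi_{j+1}).
\]
Then $0\preceq\nabla^2h_\alpha\preceq4\Lambda I$. Let $x^\star$ minimize $2\|x\|^2+h_\alpha(x)$. Since $0\le h_\alpha$ and $h_\alpha(0)\le\Lambda/2$, we have $\|x^\star\|\le\sqrt\Lambda/2$.

As $\delta\to0$, the chain coordinates of $x^\star$ converge to those for $\psi(s)=s^2/2$. These are
\[
\frac{\cosh((N+\frac12-j)\omega)}{\cosh((N+\frac12)\omega)}\ge e^{-j\omega},
\qquad\text{where }\cosh\omega=1+\frac2\Lambda,\quad 0<\omega\le\frac2{\sqrt\Lambda}.
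\]
Fix $\delta\le e^{-N\omega}/4$ so small that $\xi_N(x^\star)\ge e^{-N\omega}/2$. This choice does not depend on $b$.

\paragraph{\em Step 2: The mirror function.}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $H_\alpha(x)=\chi(\ln\|x\|/\ln R)\,h_\alpha(x)$, with $H_\alpha=h_\alpha$ near $0$. For $\|x\|\ge1$ we have $h_\alpha=O(\Lambda\|x\|^2)$ and $\|\nabla h_\alpha\|=O(\Lambda\|x\|)$. Derivatives of the cutoff therefore contribute $O(\Lambda/\ln R)$ to the Hessian, uniformly in $b$. Fix $R\ge K$ so large that $-I\preceq\nabla^2H_\alpha\preceq(4\Lambda+1)I$.

Number the indices $\alpha$ by distinct positive integers $n(\alpha)$. Put $a_\alpha=10R\,2^{n(\alpha)}e$ for a fixed unit vector $e$, and
\[
\phi(x)=\|x\|^2+\sum_\beta H_\beta(x-a_\beta).
\]
The summands have disjoint supports, so $I\preceq\nabla^2\phi\preceq KI$. The functions $f_1=\phi-2\dual{a_\alpha,\cdot}-\|a_\alpha\|^2$ and $f_2=\phi(\cdot+a_\alpha)$ satisfy (i), and their sum is
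\begin{equation}\label{eq:Falpha}
F_\alpha(x)=\phi(x)+\|x\|^2+H_\alpha(x)+\sum_{\beta\ne\alpha}H_\beta(x+a_\alpha-a_\beta).
\end{equation}
It equals $2\|x\|^2+h_\alpha$ for $\|x\|\le\sqrt R$. Hence its minimizer is $x^\star$, and $F_\alpha(0)-F_\alpha(x^\star)\le\Lambda/2$.

\paragraph{\em Step 3: Information.}
Draw $\alpha$ uniformly. Consider a method with $N-1$ queries, and treat its output as query $N$. Answer query $k$ from a reference function, obtained from \eqref{eq:Falpha} by dropping the last sum and keeping only the terms $j<k$ of $h_\alpha$. In this run, the $k$-th query $x$ is independent of $\alpha_k,\dots,\alpha_N$. The reference answer is the true one unless one of two events occurs.

The first is that $\|x\|\le R$ and $|\xi_j|>\delta$ for some $j\ge k$. This has probability at most $NR^2/(\delta^2b)$. The second is that $\|x-(a_\beta-a_\alpha)\|\le R$ for some $\beta\ne\alpha$. The integers $2^i-2^j$ with $i\ne j$ are distinct, so for a given $x$ this happens for at most one $\alpha$. Its probability is at most $1/b$.

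For large $b$, with probability at least $1/2$ neither event occurs at any query. The run is then the true run, and its output satisfies $\|\hat x\|>R$ or $|\xi_N(\hat x)|\le\delta$. In both cases $\|\hat x-x^\star\|\ge e^{-N\omega}/4$. Since $F_\alpha$ is $2$-strongly convex,
\[
\frac{F_\alpha(\hat x)-F_\alpha(x^\star)}{F_\alpha(0)-F_\alpha(x^\star)}
\ge\frac{e^{-2N\omega}}{8\Lambda}\ge\frac{\sqrt\varepsilon}{0.8K}>\varepsilon.
\]
Averaging over $\alpha$ proves (ii).\qed

\section{Proof of Theorem~\ref{thm:between}}\label{app:between}

If $(f,\phi)$ satisfies (A1$_1$), then $(f/\lambda,\phi/\lambda)$ satisfies (A1$_\lambda$). We may therefore take $\lambda=1$. Put $S=T+1$, and fix $\vartheta\in(0,1)$ with $(1-\vartheta)^{-2}\le\kappa$. For symmetric matrices, $|Y|\preceq Z$ means $-Z\preceq Y\preceq Z$.

We construct the Moreau envelopes of $\phi$ and $f$. The parameters $\delta\in(0,1)$, $b$, $R$, $\Gamma$ and $\eta$ are fixed in this order. Constants $C$ depend only on $S$, $\vartheta$ and the fixed cutoff functions below.

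\paragraph{\em Step 1: A known convex--concave function.}
Take the complete $b$-ary tree of depth $S$, with root $w_0$. The variable is $z=(u,y)$, with one coordinate $u_a$ per leaf and one coordinate $y_w$ per non-root node. For a node $w$ of depth $s\ge1$, put $\tau_w=\delta^s$ and
\[
m_w(u)=\sum_{a\text{ below }w}\bigl(1-e^{-u_a/(\delta\tau_w)}\bigr),
\qquad
Q_w=\nabla m_w\nabla m_w^\top-\nabla^2m_w.
\]
A leaf counts as below itself. The function $m_w$ is concave, and $\nabla^2e^{-m_w}=e^{-m_w}Q_w\succeq0$. Let
\[
\mathcal U=\Bigl\{u:\ \|u\|_1\le\tfrac32,\ \sum_a(u_a)_-\le\delta^{S+1}/20\Bigr\}.
\]
On $\mathcal U$, the negative summands of $m_w$ total at least $-0.06$, so $e^{-m_w}\le1.07$. If also $m_w\le\frac12$, each summand is at most $0.56$. Every leaf $a$ below $w$ then satisfies
\begin{equation}\label{eq:leaf}
|u_a|\le\delta\tau_w,\qquad e_ae_a^\top\preceq3(\delta\tau_w)^2Q_w,
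\end{equation}
where $e_a$ is the coordinate vector.

Let $\zeta(s)=s_+^4/(1+s^2)$. This function is convex and $C^2$, with bounded $\zeta''$ and $\zeta'^2\le C\zeta\zeta''$. Put
\[
P(u)=\Gamma\Bigl(\sum_a\zeta(-u_a)+\zeta\bigl(\textstyle\sum_au_a-1\bigr)\Bigr),
\qquad
W(z)=P(u)+\sum_w\tau_wy_w^2.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:PW}
\nabla P\nabla P^\top\preceq CP\,\nabla^2P,\qquad\nabla W\nabla W^\top\preceq CW\,\nabla^2W.
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\begin{align*}
V(z)&=\frac1{100}\sum_w\tau_w(1-\cos y_w)\,e^{-m_w(u)},\\
\Theta(z)&=\tfrac12\|u\|^2+P(u)-\tfrac12\sum_w\tau_wy_w^2+\chi(P(u)/R)\,V(z).
\end{align*}
For any $R$, we take $\Gamma$ so large that $\{P\le2R\}\subset\mathcal U$. For $u\in\mathcal U$, both $V$ and $\nabla_uV$ are bounded independently of $R$ and $\Gamma$. By \eqref{eq:PW}, the terms of $\Theta_{uu}$ that contain derivatives of $\chi$ are thus bounded by $O(R^{-1/2})(I+\nabla^2P)$. For large $R\ge2/\delta$, we obtain
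\begin{equation}\label{eq:G}
\Theta_{uu}\succeq\tfrac12(I+\nabla^2P)+\chi(P/R)V_{uu},
\qquad
-\Theta_{yy}\succeq\tfrac12\diag(\tau_w).
\end{equation}
Put $G=\diag(\Theta_{uu},-\Theta_{yy})$. The Hessian of $\Theta$ is bounded, and $G$ is uniformly positive definite. The set $\mathcal Z=\{W\le1/\delta\}$ is compact, and $\chi(P/R)=1$ near it.

\paragraph{\em Step 2: A hidden perturbation.}
For $1\le s\le S+1$, fix smooth cutoffs with values in $[0,1]$ as follows.
\begin{itemize}
\item $\chi_s$ is supported in $(\frac12,\frac32)\times(-\frac12,\frac12)$ and equals $1$ near $[\frac34,\frac54]\times[-\frac14,\frac14]$. For $s\le S$, $\chi_{s+1}=1$ near $\supp\chi_s$.
\item $\gamma_s$ is supported in $(-\infty,1)$ and equals $1$ near $0$. For $s\le S$, $\gamma_s=1$ near $\supp\gamma_{s+1}$.
\end{itemize}
Fix also a bounded smooth function $\omega$ with $\omega(s)=s$ on $[-2,2]$, $0\le\omega'\le1$ and $|\omega''|\le\vartheta/(16S)$.

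The secret is a path $w_1,\dots,w_S=a^\star$ from the root to a leaf. Define
\begin{gather*}
c_s(z)=\gamma_s(\delta W)\prod_{1\le j<s}\bigl(1-\chi_s(y_{w_j},m_{w_j}(u))\bigr),\\
d_k=\sum_{s=1}^k\delta^s\omega(y_{w_s})\,c_s\quad(1\le k\le S),
\qquad
d=d_S-u_{a^\star}c_{S+1}.
\end{gather*}
These functions are supported in $\mathcal Z$, and $d_k$ depends only on $w_1,\dots,w_k$. The nesting of the cutoffs gives
\begin{equation}\label{eq:nest}
c_s=1\quad\text{near }\supp c_{s+1}.
\end{equation}
For small $\delta$, we have $|d_k|\le\frac18$ and $|d|\le2$.

\paragraph{\em Step 3: The perturbation has small relative curvature.}
We claim that for small $\delta$, independently of $b$, $R$ and $\Gamma$,
\begin{equation}\label{eq:small}
|\nabla^2d|\preceq\tfrac\vartheta4G,\qquad|\nabla^2d_k|\preceq\tfrac\vartheta4G.
\end{equation}
Work at a point of $\mathcal Z$. Call a function $g$ \emph{$\sigma$-flat} if $\nabla g\nabla g^\top\preceq\sigma G$ and $|\nabla^2g|\preceq\sigma G$ at that point. If $pp^\top\preceq\sigma G$ and $qq^\top\preceq\sigma'G$, then $|pq^\top+qp^\top|\preceq2\sqrt{\sigma\sigma'}\,G$. Hence a product of at most $S+1$ functions that are $\sigma$-flat and take values in $[0,1]$ is $C\sigma$-flat.

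By \eqref{eq:PW} and \eqref{eq:G}, $\gamma_s(\delta W)$ is $C\delta$-flat. On the support of $\chi_s(y_w,m_w)$, inequality \eqref{eq:G} gives $\tau_wQ_w\preceq C\Theta_{uu}$. Thus $\chi_s(y_w,m_w)$ is $C/\tau_w$-flat, and $c_s$ is $C\delta^{1-s}$-flat. The product rule yields
\[
\bigl|\nabla^2\bigl(\delta^s\omega(y_{w_s})c_s\bigr)\bigr|\preceq\bigl(2\|\omega''\|_\infty+C\sqrt\delta\bigr)G.
\]

It remains to treat $u_{a^\star}c_{S+1}$. Suppose that $(y_{w_j},m_{w_j})\in\supp\chi_{S+1}$ for some $j$, and take the largest such $j$. Then $c_{S+1}$ is $C\delta^{-j}$-flat. By \eqref{eq:leaf}, $|u_{a^\star}|\le\delta^{j+1}$ and $e_{a^\star}e_{a^\star}^\top\preceq C\delta^{j+2}G$. The Hessian of the product is therefore bounded by $C\delta G$.

If there is no such $j$, then $c_{S+1}=\gamma_{S+1}(\delta W)$ nearby. Since $|u_{a^\star}|\le\frac32$ and $e_{a^\star}e_{a^\star}^\top\preceq2G$, the Hessian is bounded by $C\sqrt\delta\,G$. Summing all terms gives the bound $(\vartheta/8+C\sqrt\delta)G$, which proves \eqref{eq:small}.

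\paragraph{\em Step 4: The functions $\phi$ and $f$.}
Put $h(z)=\eta\Theta(z)+\frac12\|y\|^2$, and define
\[
\phi(x)=\max_z\bigl\{h(z)-\tfrac12\|z-x\|^2\bigr\},
\qquad
f(x)=\max_z\bigl\{h(z)+\eta d(z)-\tfrac12\|z-x\|^2\bigr\}.
\]
Define $f_k$ in the same way from $d_k$. Let $A=\nabla^2h$ and $B=I-A$. Then
\[
A-\tfrac\eta2G=\begin{pmatrix}\frac\eta2\Theta_{uu}&\eta\Theta_{uy}\\ \eta\Theta_{yu}&I+\frac{3\eta}2\Theta_{yy}\end{pmatrix},
\qquad
B-\tfrac\eta2G=\begin{pmatrix}I-\frac{3\eta}2\Theta_{uu}&-\eta\Theta_{uy}\\ -\eta\Theta_{yu}&-\frac\eta2\Theta_{yy}\end{pmatrix}.
\]
For small $\eta$, both matrices are positive semidefinite everywhere, by taking Schur complements. Since $(AB)^{-1}=A^{-1}+B^{-1}$, it follows that $\eta G\preceq4AB$. By \eqref{eq:small}, $|\eta\nabla^2d|\preceq\vartheta AB$.

The problem defining $f(x)$ is therefore strongly concave. Its maximizer $z$ is the unique solution of
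\begin{equation}\label{eq:z}
z-\nabla(h+\eta d)(z)=x.
\end{equation}
Moreover $x+\nabla f(x)=z$ and $\nabla^2f(x)=(B-\eta\nabla^2d)^{-1}-I$, with the right side evaluated at $z$. The same statements hold for $f_k$ and $\phi$.

Points $x,x'$ matched in (A1$_1$) thus share the same $z$, and $\nabla^2\phi(x')=AB^{-1}$. We have
\[
(B+\vartheta AB)^{-1}-I\preceq\nabla^2f(x)\preceq(B-\vartheta AB)^{-1}-I.
\]
Diagonalizing $A$ shows that the left side is at least $(1-\vartheta)AB^{-1}$ and the right side is at most $(1-\vartheta)^{-1}AB^{-1}$. This is (A1$_1$) with $\mu=1-\vartheta$ and $L=1/\mu$.

\paragraph{\em Step 5: One query reveals one node.}
Fix $k\le S$ and a query $x=(\tilde u,\eta v)$. Call a child $w$ of $w_{k-1}$ \emph{marked} if
\[
|v_w|>\delta^k/10\qquad\text{or}\qquad\sum_{a\text{ below }w}|\tilde u_a|>\delta^{k+1}/8.
\]
The marked set depends only on $x$ and $w_{k-1}$. We claim that if $f$ and $f_k$ give different answers at $x$, then $w_k$ is marked and at most $n_0=122\,\delta^{-S-1}$ children are marked.

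Let $z=(u,y)$ solve \eqref{eq:z} for $d_k$. If $z\notin\supp c_{k+1}$, then $d=d_k$ near $z$ by \eqref{eq:nest}, and the answers agree. So assume $z\in\supp c_{k+1}\subset\mathcal Z$. By \eqref{eq:nest}, $d_k=\sum_{s\le k}\delta^s\omega(y_{w_s})$ near $z$. For each child $w$ of $w_{k-1}$, equation \eqref{eq:z} reads
\begin{equation}\label{eq:v}
\delta^{-k}v_w=y_w-\tfrac1{100}e^{-m_w}\sin y_w-\mathbf 1_{\{w=w_k\}}\,\omega'(y_w).
\end{equation}
It also gives $\tilde u=u-\eta\nabla_u\Theta(z)$. As $\mathcal Z$ is compact, a small $\eta$ ensures $\|\tilde u-u\|_1\le\delta^{S+1}/24$.

In particular $\|\tilde u\|_1\le2$, so at most $16\,\delta^{-k-1}$ children meet the second criterion. A child $w\ne w_k$ that meets the first has $y_w^2>1/105$ by \eqref{eq:v}. Since $W\le1/\delta$, there are at most $105\,\delta^{-k-1}$ such children. Including $w_k$, at most $n_0$ children are marked.

Suppose that $w_k$ is unmarked. Then \eqref{eq:v} gives $|y_{w_k}|<2$, hence $\omega'(y_{w_k})=1$, and hence $|y_{w_k}-1|<\frac14$. Also $\sum_{a\text{ below }w_k}|u_a|\le\delta^{k+1}/6$, so $|m_{w_k}(u)|<\frac14$. Thus $\chi_{k+1}(y_{w_k},m_{w_k})=1$ near $z$, and $c_{k+1}$ vanishes near $z$. This contradicts $z\in\supp c_{k+1}$ and proves the claim.

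\paragraph{\em Step 6: The gap.}
Take $b\ge2Sn_0$ and draw the path uniformly. Treat the output of the method as query $S$, and run the method with query $k$ answered by $f_k$. Given $w_1,\dots,w_{k-1}$ and the random seed, query $k$ is determined and $w_k$ is uniform among $b$ children. By Step~5, its answer differs from that of $f$ with probability at most $n_0/b$. With probability at least $1/2$, the whole run is therefore the run on $f$, and $f(\hat x)=f_S(\hat x)$.

We have $h\ge0=h(0)$, so $\phi\ge0=\phi(0)$ and $\nabla\phi(0)=0$. The bounds on $d_S$ and $d$ give $f_S\ge-\eta/8$ and $|f-\phi|\le2\eta$. At $z=(e_{a^\star},0)$, we have $\Theta=\frac12$ and $d=-1$. By \eqref{eq:z}, the functions $f$ and $h+\eta d$ have the same minimum, so $f(x^\star)\le-\eta/2$. On the event above,
\[
f(\hat x)-f(x^\star)\ge\tfrac38\eta,
\qquad
E_0\le f(0)-f(x^\star)+\phi(x^\star)\le4\eta.
\]
Hence $f(\hat x)-f(x^\star)\ge E_0/16$. Averaging over the path completes the proof.\qed

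\end{document}
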